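# Self-Correcting Recursive Sketches For Frequency Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman and Ostrovsky (2010) reduced approximating the sum of an implicit non-negative vector $V$ to finding its heavy hitters. For a $(1\pm\epsilon)$-approximation, their reduction asks for every entry that carries about an $\epsilon^2$ fraction of the sum, each to relative error $\epsilon$. We ask how much of this accuracy is needed. We show that the recursion cancels the errors of its own oracle: any vector $W$ with $\|W-V\|_2\le\epsilon\|V\|_1$ suffices, however biased it is. We also prove a converse. For *every* non-negative function $g$ with $g(0)=0$, a linear sketch that approximates $\sum_i g(f_i)$ can be turned into one that produces such a $W$. The two problems are thus equivalent up to logarithmic factors in space and constant factors in the parameters, with no $\mathrm{poly}(1/\epsilon)$ loss. For monotone $g$ we obtain an explicit formula for the space complexity at every accuracy, with a lower bound against all one-pass turnstile algorithms. Earlier characterizations left the dependence on $\epsilon$ undetermined. Our algorithm uses only 4-wise independence.

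# 1 Introduction

We work in the turnstile version of the streaming model of Alon, Matias and Szegedy [1].

**Definition 1.1.** *Let $n\ge2$ and $M\ge1$ be integers. A* stream *$D$ is a sequence of updates, each adding an integer to one coordinate of a frequency vector $f\in\mathbb Z^n$. The vector starts at zero and stays in $[-M,M]^n$.*

**Definition 1.2.** *Let $g:\mathbb Z\to[0,\infty)$ satisfy $g(0)=0$. The* implicit vector *$V$ has entries $v_i=g(f_i)$, and the* $g$-sum *of $D$ is $|V|=\sum_i v_i$.*

The choice $g(x)=|x|^k$ gives the moment $F_k$. The standard route to a general $g$-sum combines subsampling with heavy hitters, following Indyk and Woodruff [15]. Braverman and Ostrovsky [6] made this route a black-box reduction. Their oracle returns an *$(\alpha,\eta)$-cover*: a list of entries, each given to within a factor $1\pm\eta$, that includes every entry with $v_i\ge\alpha|V|$. They call it with $\alpha\approx\epsilon^2/\log^3n$ and $\eta\le\epsilon$.

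Write $\tilde O$ and $\tilde\Theta$ to hide factors polylogarithmic in $nM$. The dependence on $\epsilon$ is currently understood as follows.

- **[Moments:]** For $k\le2$, $\tilde O(\epsilon^{-2})$ bits suffice [1, 16]. For $k>2$, Ganguly [12] achieved $\tilde O(\epsilon^{-2}n^{1-2/k})$, matching the lower bound of Li and Woodruff [19]. Woodruff, Xie and Zhou [22] recently gave a simpler algorithm with this bound.

- **[Special classes:]** Wang [21] achieved $\tilde O(\epsilon^{-2})$ for functions that are positive combinations of $x^2$ and the functions $1-\cos\gamma x$. The result extends to differences of such functions, at a cost that depends on the cancellation. Decreasing functions are treated in [3].

- **[General functions:]** The zero-one laws of Braverman and Ostrovsky [7] and of Braverman, Chestnut, Woodruff and Yang [4] decide whether small space is possible, for monotone $g$ and for nearly all $g$ respectively. They use heavy hitters and do not determine the power of $1/\epsilon$.

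**Main Technical Challenge:** Braverman and Ostrovsky describe summation as "practically equivalent" to finding heavy hitters. Once $\epsilon$ is taken into account, this is not true of covers. For $F_2$ an $(\epsilon^2,\epsilon)$-cover requires $\Omega(\epsilon^{-4})$ bits (Fact 5.8), whereas the sum requires only $\tilde O(\epsilon^{-2})$. Is there a heavy hitters problem that costs the same as the sum, for every $g$ and every $\epsilon$? It must be weak enough to follow from a single approximate total. Yet its errors, which may all have the same sign, must not accumulate in the answer.

**Our Results:** There is such a problem. Call $W$ an *$\epsilon$-estimate* of $V$ if
$$\|W-V\|_2\le\epsilon|V|.$$
This is the $\ell_2/\ell_1$ guarantee of compressed sensing [8], applied to the implicit vector. It holds, for instance, if every entry with a share $p$ of the sum is known to relative error $\epsilon/\sqrt p$. The entries of share near $\epsilon^2$ are then needed only to within a constant factor.

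First, $O(\log^2n)$ calls to an oracle for $\epsilon$-estimates give a $(1\pm20\epsilon)$-approximation of $|V|$ (Theorem 3.2). This holds in the full generality of [6].

Second, for every $g$, a linear sketch for the $g$-sum at accuracy $\epsilon$ yields a $300\epsilon$-estimate, with $O(\log^2(nM))$ overhead in size (Theorem 4.5). The sketch for the sum is applied with $n$ and $M$ doubled. No regularity of $g$ is assumed.

Third, let $g$ be even, positive away from zero, and non-decreasing on the positive integers. Define
$$\Phi_g(\epsilon)=\max\ \frac{y^2}{\sigma^2}\,\min\left\{n,\ \frac{\big(g(u)-g(u-\sigma)\big)^2}{\epsilon^2\,g(u)\,g(y)}\right\},\tag{1}$$
where the maximum is over integers $1\le y\le\sigma\le u\le M$ with $g(u)-g(u-\sigma)\ge\epsilon g(u)$. Then the one-pass space complexity of the $g$-sum lies between
$$\Omega\big(\Phi_g(120\epsilon)/\log^2n\big)\qquad\text{and}\qquad O\big(\Phi_g(\epsilon/20)\log^4n\,\log(nM)\big)$$
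(Theorem 5.6). For example, $\tilde O(\epsilon^{-2})$ bits suffice whenever $g(x)/x^2$ is non-increasing. On the other hand, rounding each frequency down to a perfect $c$-th power gives a sum of complexity $\tilde\Theta(\epsilon^{-c})$.

We do not optimize logarithmic factors. The converse for arbitrary $g$ concerns linear sketches, and we make no claim about its decoding time. Linear sketches are known to be nearly optimal on unrestricted turnstile streams [18], but we do not use this fact.

**An Alternative Perspective of Our Results:** A linear sketch cannot approximate a $g$-sum without also carrying information about the summands. Our results say exactly how much information this is. As a consequence, a sketch built only for the total can be converted into one that also approximates subset sums and capped sums specified after the stream ends, to within $O(\epsilon)|V|$.

**Informal Ideas:** In the recursion of [6], the value reported for an entry is multiplied by a random sign, and this sign is independent of the oracle's answer. The analysis in [6] bounds the resulting errors by the triangle inequality. We observe that they are orthogonal, so only their Euclidean norm matters. In effect, each level audits a random half of the answers given by the level before it.

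This is the mechanism of multilevel Monte Carlo [13]. Its closest use in streaming is by Woodruff, Xie and Zhou [22], who estimate $L_p$ norms by coupling coarse and fine oracles on shared exponential scalings. We find that the recursion already performs such a correction, for any implicit vector. Martingale versions of the recursion appear in [5], and assigning different precisions to different entries goes back to [2].

For the converse, suppose that we must decide between two possible values of one frequency. We hide that coordinate among $t-1$ decoys that take the same two values. Queries to the sum then give noisy counts for subsets of these $t$ coordinates. The reconstruction attack of Dinur and Nissim [10], in the Hadamard form of Dwork and Yekhanin [11], recovers most of the values when the noise is below $\sqrt t$. By symmetry, the true coordinate is probably among those recovered.

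Combining this step with multi-party disjointness gives the lower bound for monotone $g$. Disjointness followed by a query at one index is used in [4], and Woodruff and Zhang [23] combine disjointness with a gap problem to obtain lower bounds for moments.

## 1.1 Roadmap

Section 2 analyzes the recursion with inexact entries, and Section 3 turns it into a generic algorithm. Section 4 proves the converse. Section 5 applies both directions to monotone functions.

# 2 Recursive Sketches with Inexact Entries

In this section $V$ is any fixed non-negative vector of dimension $n$.

**Definition 2.1.** *A vector $W\in\mathbb R^n$ is an $\epsilon$-estimate of $V$ if $\|W-V\|_2\le\epsilon|V|$.*

**Fact 2.2.** *If $|w_i-v_i|\le\epsilon\sqrt{v_i|V|}$ for all $i$, then $W$ is an $\epsilon$-estimate of $V$.*

*Proof.* Square and sum over $i$. □

## 2.1 Recursive Computations

Let $\phi$ be the least power of two with $2^\phi\ge100n$. Thus $\phi=O(\log n)$ and $\phi\le10n$. Put $\delta_0=(100n)^{-2}$, so that $\phi^2\delta_0\le0.01$.

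Take independent random vectors $H_1,\dots,H_\phi\in\{0,1\}^n$, each with uniform and pairwise independent entries $h_i^j$. Let $V_0=V$, and let $V_j$ have entries $v_i^j=h_i^jv_i^{j-1}$. Given vectors $W_0,\dots,W_{\phi-1}$, the recursion of [6] is
$$Y_\phi=0,\qquad Y_j=2Y_{j+1}+\sum_i(1-2h_i^{j+1})\,w_i^j.\tag{2}$$

**Fact 2.3.** *Let $E_j=W_j-V_j$, with entries $e_i^j$. Then*
$$Y_0-|V|=-2^\phi|V_\phi|+\sum_{j<\phi}2^j\sum_i(1-2h_i^{j+1})\,e_i^j.$$

*Proof.* We have $|V_j|=2|V_{j+1}|+\sum_i(1-2h_i^{j+1})v_i^j$. Subtract this from (2) and unroll. □

We now specify $W_j$. Let $q\le\phi$ be a power of two. Split $[n]$ into $q$ parts by a uniform, pairwise independent hash function that is independent of the $H_j$. Let $V_{j,r}$ be $V_j$ with all entries outside part $r$ set to zero.

For each $j<\phi$ and each $r$, run an oracle on $V_{j,r}$. We assume that it returns an $\epsilon$-estimate with probability at least $1-\delta_0$. Its answer may depend on the partition, on $H_1,\dots,H_j$ and on its own coins, but not on later vectors $H_{j'}$. On part $r$, let $W_j$ agree with this answer. The case $q=1$ is the original recursion.

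**Lemma 2.4.** *With probability at least $0.8$,*
$$\big|Y_0-|V|\big|\le4\epsilon\sqrt{24+\phi/q}\ |V|.$$

*Proof.* Assume $V\ne0$; otherwise every successful call returns zero. Let $A_j$ be the event that all calls at level $j$ succeed and that $2^jv_i^j\le12|V|$ for all $i$.

We first show that all the $A_j$ are likely to hold together. For $v_i>0$, let $j_i$ be the least $j$ with $2^jv_i>12|V|$. Coordinate $i$ violates the second condition only if it survives to level $j_i$. This has probability at most $2^{-j_i}<v_i/(12|V|)$, and these bounds add up to $1/12$. Some oracle call fails with probability at most $0.01$. Also $P(V_\phi\ne0)\le n2^{-\phi}\le0.01$. By Fact 2.3, outside an event of probability $1/12+0.02$, the error $Y_0-|V|$ equals
$$Z=\sum_{j<\phi}\mathbf 1_{A_j}\,2^j\sum_i(1-2h_i^{j+1})\,e_i^j.$$

Both $A_j$ and $E_j$ are determined by the partition, the oracle's coins and $H_1,\dots,H_j$. Given these, the signs $1-2h_i^{j+1}$ have mean zero and are pairwise independent. All cross terms in $Z^2$ therefore have mean zero, and
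$$E(Z^2)=\sum_{j<\phi}4^jE\big(\mathbf 1_{A_j}\|E_j\|_2^2\big)\le\epsilon^2\sum_{j<\phi}4^jE\Big(\mathbf 1_{A_j}\sum_r|V_{j,r}|^2\Big).$$

Expand each $|V_{j,r}|^2$. Two distinct coordinates both survive to level $j$ and share a part with probability $4^{-j}/q$. So the off-diagonal terms contribute at most $\epsilon^2|V|^2\phi/q$ in total. On $A_j$, the diagonal term of $i$ vanishes unless $2^jv_i\le12|V|$. So the diagonal terms contribute at most
$$\epsilon^2\sum_iv_i\sum_{j:\,2^jv_i\le12|V|}2^jv_i\le24\epsilon^2|V|^2.$$
Hence $E(Z^2)\le\epsilon^2(24+\phi/q)|V|^2$. By Chebyshev's inequality, $|Z|$ exceeds the stated bound with probability at most $1/16$. Finally, $1/12+0.02+1/16<0.2$. □

# 3 A Generic Algorithm

Following [6], a non-negative vector $V(D)$ defined by a stream is *separable* if discarding the updates to a set of coordinates zeroes those entries and leaves the others unchanged. The vectors of Definition 1.2 are separable. In space bounds we count the memory kept while reading the stream, and we assume that $g$ can be evaluated afterwards.

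---

**Algorithm 3.1.** *Self-Correcting Sum*$(D,\epsilon)$

1. Choose $H_1,\dots,H_\phi$ and a partition of $[n]$ into $q=\phi$ parts, as in Section 2.1.

2. For each $j<\phi$ and each part $r$, run an algorithm for $\epsilon$-estimates on the updates to those coordinates $i$ of part $r$ that have $h_i^1=\dots=h_i^j=1$.

3. Assemble the answers into $W_0,\dots,W_{\phi-1}$.

4. Evaluate (2) and output $Y_0$.

---

**Theorem 3.2.** *Let $V$ be separable. Suppose that $\mu$ bits suffice to compute an $\epsilon$-estimate with probability $1-\delta_0$. Then Algorithm 3.1 uses $O(\mu\log^2n)$ bits and outputs a $(1\pm20\epsilon)$-approximation of $|V|$ with probability at least $0.8$.*

*Proof.* By separability, the call $(j,r)$ estimates $V_{j,r}$, and it never sees $H_{j+1},\dots,H_\phi$. Apply Lemma 2.4 with $q=\phi$. There are $\phi^2$ calls, and the hash functions take $O(\log^2n)$ bits. □

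**Corollary 3.3.** *Fix $1$-Lipschitz functions $\psi_1,\dots,\psi_n:\mathbb R\to\mathbb R$ with $\psi_i(0)=0$, and reveal them after the stream. The same memory gives $\sum_i\psi_i(v_i)$ to within $20\epsilon|V|$ with probability at least $0.8$.*

*Proof.* Use $\psi_i(w_i^j)$ in (2). Since $\psi_i(v_i^{j+1})=h_i^{j+1}\psi_i(v_i^j)$, Fact 2.3 holds for the vector with entries $\psi_i(v_i)$. The new errors are no larger than $|e_i^j|$, so the proof of Lemma 2.4 applies with the same events $A_j$. □

Existing algorithms for covers also benefit. The oracle never needs to be both very sensitive and very accurate.

**Corollary 3.4.** *Let $0<\epsilon\le1$ and $\ell=\lceil\log_2(1/\epsilon)\rceil$. From a $(4^{-k},2^k\epsilon)$-cover for each $k=0,\dots,\ell$ one obtains a $2\epsilon$-estimate.*

*Proof.* Take $w_i$ from the most accurate cover that lists $i$, and put $w_i=0$ if none does. Zero entries incur no error. Otherwise let $p=v_i/|V|$. If $p\ge4^{-\ell}$, the least $k\ge 0$ with $4^{-k}\le p$ satisfies $2^k\le2/\sqrt p$, and cover $k$ lists $i$. If $p<4^{-\ell}\le\epsilon^2$, the relative error is at most $2$. In both cases the relative error is at most $2\epsilon/\sqrt p$, and Fact 2.2 applies. □

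For example, suppose that $(\alpha,\eta)$-covers cost $s\alpha^{-1}\eta^{-c}$ bits with high probability. Up to logarithmic factors the sum then costs $s\epsilon^{-\max(c,2)}$, whereas the reduction of [6] gives $s\epsilon^{-c-2}$.

# 4 A Converse: From Sums to Entries

Let $g$ be any function as in Definition 1.2.

**Lemma 4.1.** *Let $t$ be a power of two, and let $\mathcal A$ be a one-pass algorithm that $(1\pm\epsilon)$-approximates the $g$-sum with failure probability at most $1/(100t)$. Let $a,a'$ be integers with $\Delta=g(a)-g(a')>0$, where $a$, $a'$ and $a'-a$ lie in the frequency range of $\mathcal A$. Let $R\ge0$ satisfy*
$$\sqrt t\,\Delta\ge40\epsilon\,\big(t\,g(a)+R\big).\tag{3}$$
*Suppose that $\mathcal A$ has read a stream in which every coordinate of a set $T$ of size $t$ has frequency $a$ or $a'$, and the other coordinates contribute at most $R$ to the sum. Given $T,a,a'$ and the state of $\mathcal A$, one can label the coordinates of $T$ by $a$ or $a'$ so that, with probability at least $0.98$, at most $t/25$ labels are wrong.*

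*Proof.* For $i\in T$, let $\zeta_i=1$ if the frequency is $a'$ and $\zeta_i=0$ otherwise. Put $I=\Delta+g(a'-a)$, so that $I\ge\Delta>0$. Subtracting $a$ from coordinate $i$ changes the sum by exactly $-g(a)+I\zeta_i$.

For $U\subseteq T$, let $F(U)$ be the sum after $a$ is subtracted from every coordinate of $U$. Then
$$F(U)=F(\emptyset)-|U|g(a)+I\sum_{i\in U}\zeta_i,\qquad F(U)\le R+t\,g(a)+tI.$$
We approximate $F(U)$ by continuing $\mathcal A$ from a copy of its state. Since $\Delta\le g(a)$, condition (3) implies $\epsilon t\le\sqrt t/40$. A successful run therefore errs by at most
$$\epsilon\big(R+t\,g(a)\big)+\epsilon tI\le\sqrt t\,I/20.$$

Take a $t\times t$ Hadamard matrix whose columns are indexed by $T$ in increasing order. For a row $z$, let $U^+$ and $U^-$ be the sets where it is positive and negative. Then
$$\langle z,\zeta\rangle=\frac{F(U^+)-F(U^-)+(|U^+|-|U^-|)\,g(a)}{I}.$$
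With probability at least $0.98$ all $2t$ runs succeed, and every $\langle z,\zeta\rangle$ is then known to within $\sqrt t/10$. The rows are orthogonal and have length $\sqrt t$. Inverting the matrix thus gives $\hat\zeta$ with $\|\hat\zeta-\zeta\|_2^2\le t/100$. Round $\hat\zeta$ to a zero-one vector. Each wrong label contributes at least $1/4$ to the squared distance, so at most $t/25$ are wrong. □

**Corollary 4.2.** *In Lemma 4.1, let the stream, the set $T$ and an index $i^*\in T$ be random and independent of the coins of $\mathcal A$. Suppose that, given the stream and $T$, the index $i^*$ is uniform on a set of size at least $t/2$. Then $i^*$ is labeled correctly with probability at least $0.9$.*

*Proof.* Given the stream and $T$, the labels are independent of $i^*$. So the error probability is at most $0.02+2/25$. □

## 4.1 Linear Sketches

**Definition 4.3.** *A* linear sketch *is a random homomorphism $S$ from $\mathbb Z^n$ to an abelian group, with a decoder that sees only $S$ and $S(f)$. Its* size *is the number of bits needed to store $S(f)$ for $f\in[-M,M]^n$; the choice of $S$ is not charged. Let $\mathrm{Sum}_g(n,M,\epsilon)$ be the least size of a linear sketch that $(1\pm\epsilon)$-approximates the $g$-sum with probability $2/3$. Let $\mathrm{Est}_g(n,M,\epsilon)$ be the least size of one that gives an $\epsilon$-estimate of $V$ with probability $1-\delta_0$.*

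Fix a sketch for the $g$-sum with parameters $(2n,2M,\epsilon)$, where $\epsilon\le1/3$. Regard $f$ as a vector in $\mathbb Z^{2n}$ by appending zeros. Given a number $G>0$, call a pair of integers $a,a'\in[-M,M]$ with $g(a')<g(a)\le G$ *far* if
$$g(a)-g(a')>120\epsilon\sqrt{G\,\nu},\qquad\text{where }\nu=\max\{g(a),G/n\}.$$

---

**Algorithm 4.4.** *Entries From Sums*$(f,\epsilon)$

1. From $O(\log n)$ copies of the sketch, compute $G$ such that $|V|\le G\le2|V|$ with probability $1-\delta_0/2$. If $G=0$, output the zero vector.

2. Independently, store $O(\log(nM))$ values $S(\pi f)$. Each uses a fresh uniform permutation $\pi$ of $[2n]$ and a fresh sketch $S$, amplified by medians to failure probability $1/(100n)$.

3. For each $i\in[n]$ and each far pair $a,a'$, run the following test on every stored value.
   - Let $t$ be the largest power of two not exceeding $G/\nu$, and let $T=\{i,n+1,\dots,n+t-1\}$.
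   - Let $d$ be the vector equal to $a$ on $\lfloor t/2\rfloor$ of the decoys $n+1,\dots,n+t-1$, equal to $a'$ on the other decoys, and zero elsewhere.
   - Form $S(\pi(f+d))$ by linearity. Apply the procedure of Lemma 4.1 to the set $\pi(T)$ and read the label of $\pi(i)$.

   Eliminate, as a candidate for $f_i$, the member of the pair that loses the majority vote.

4. Let $w_i$ be the least value of $g(a)$ over the candidates $a\in[-M,M]$ with $g(a)\le G$ that were not eliminated. Output $W$.

---

**Theorem 4.5.** *For every $g:\mathbb Z\to[0,\infty)$ with $g(0)=0$ and every $\epsilon>0$,*
$$\mathrm{Sum}_g(n,M,20\epsilon)\le O(\log^2n)\cdot\mathrm{Est}_g(n,M,\epsilon),$$
$$\mathrm{Est}_g(n,M,300\epsilon)\le O(\log^2(nM))\cdot\mathrm{Sum}_g(2n,2M,\epsilon).$$

*Proof.* The first inequality is Theorem 3.2, since restricting $f$ to a set of coordinates is linear. For the second we may assume $\epsilon\le1/300$, as the zero vector is always a $1$-estimate. Algorithm 4.4 has the stated size. Condition on the success of step 1, and assume $G>0$.

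Consider a test for which $f_i\in\{a,a'\}$. We have $1\le t\le n$, $t>G/(2\nu)$ and $t\,g(a)\le G$. Since the pair is far,
$$\sqrt t\,\big(g(a)-g(a')\big)>\frac{120}{\sqrt2}\,\epsilon G\ge40\epsilon\big(t\,g(a)+G\big).$$
Thus (3) holds with $R=G$.

At least $t/2$ coordinates of $T$ hold the value $f_i$ in $f+d$. Composing $\pi$ with a permutation of these coordinates changes neither $\pi(f+d)$ nor $\pi(T)$, and it preserves the distribution of $\pi$. So Corollary 4.2 applies to $i^*=\pi(i)$, and the test returns $f_i$ with probability at least $0.9$.

There are at most $n(2M+1)$ majority votes that involve a true frequency. By the Chernoff and union bounds, all of them are correct with probability $1-\delta_0/2$. In that case $f_i$ is never eliminated, and every candidate far from $f_i$ is eliminated. Therefore
$$0\le v_i-w_i\le120\epsilon\sqrt{G\max\{v_i,G/n\}}.$$
Squaring and summing gives
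$$\|W-V\|_2^2\le120^2\epsilon^2\,G(|V|+G)\le6\cdot120^2\epsilon^2|V|^2\le(300\epsilon|V|)^2.\qquad\square$$

Together with Corollary 3.3, this converts any sketch for the total into a sketch for subset sums and capped sums. Negative frequencies are essential to the converse: on non-negative vectors, $F_1$ is computed by one counter.

# 5 Approximating Monotone Sums on Streams

From now on $g$ is even, and it is positive and non-decreasing on $\{1,\dots,M\}$. Let $u_i=|f_i|$, and let $u_{(1)}\ge u_{(2)}\ge\dots$ be these numbers in sorted order.

**Definition 5.1.** *Let $0<\epsilon\le1$. A triple of integers $1\le y\le\sigma\le u\le M$ is* $\epsilon$-admissible *if $g(u)-g(u-\sigma)\ge\epsilon g(u)$. The quantity $\Phi_g(\epsilon)$ is the maximum (1) over such triples.*

A triple describes a shift by $\sigma$ at height $u$, hidden among many frequencies of size $y$. The triple $(1,1,1)$ shows that $\min\{n,\epsilon^{-2}\}\le\Phi_g(\epsilon)$, and clearly $\Phi_g(\epsilon)\le n$.

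We need a version of CountSketch [9] that does not overestimate.

**Fact 5.2.** *Let $B$ be a power of two and let $\tau^2=\frac1B\sum_{r>B}u_{(r)}^2$. A linear sketch with $O(B\log n)$ counters and 4-wise independent hashing gives, with probability $1-\delta_0$, non-negative integers $a_i$ with $u_i-\tau\le a_i\le u_i$ for all $i$.*

*Proof.* Use $L=O(\log n)$ independent rows of CountSketch, with $24\mid L$. Each row has $64B$ buckets, a pairwise independent bucket function and 4-wise independent signs. A row estimates $f_i$ by an integer $f_i+\xi$.

Coordinate $i$ collides with another of the $B$ largest coordinates with probability at most $1/64$. The noise from the remaining coordinates has second moment at most $\tau^2/64$. Hence $P(|\xi|>\tau)\le1/32$.

Given the buckets, $E\xi=0$ and $E\xi^4\le3(E\xi^2)^2$. Hölder's inequality gives $E|\xi|\ge\sqrt{E\xi^2/3}$. By Cauchy–Schwarz, $E|\xi|/2=E\max(\xi,0)\le\sqrt{E\xi^2\,P(\xi>0)}$. Thus $P(\xi\ge0)\ge1/12$, and likewise $P(\xi\le0)\ge1/12$.

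Consider the interval from the $(L/24)$-th smallest to the $(L/24)$-th largest row estimate. Since $1/32<1/24<1/12$, Chernoff bounds show that with probability $1-\delta_0$, for every $i$, this interval contains $f_i$ and lies in $[f_i-\tau,f_i+\tau]$. Let $a_i$ be its distance from zero. □

**Lemma 5.3.** *If $B>(1+\ln n)\,\Phi_g(\epsilon)$ and the conclusion of Fact 5.2 holds, then $w_i=g(a_i)$ defines an $\epsilon$-estimate of $V$.*

*Proof.* Fix $i$, and put $\sigma=u_i-a_i$ and $\Delta=v_i-w_i\ge0$. By Fact 2.2 it suffices to show $\Delta^2\le\epsilon^2v_i|V|$. This is clear if $\Delta\le\epsilon v_i$, so assume otherwise. Then $1\le\sigma\le\min\{u_i,\tau\}$, and in particular $B<n$.

We claim that there are integers $y$ and $N$, with $1\le y\le\sigma$, such that at least $N$ frequencies have magnitude at least $y$ and
$$Ny^2/\sigma^2>\Phi_g(\epsilon).$$
If $u_{(B)}\ge\sigma$, take $y=\sigma$ and $N=B$. Otherwise let $N>B$ maximize $Nu_{(N)}^2$, and put $y=u_{(N)}<\sigma$. Then
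$$B\sigma^2\le\sum_{r>B}u_{(r)}^2\le Ny^2\sum_{B<r\le n}\frac1r\le(1+\ln n)Ny^2,$$
which proves the claim.

The triple $(y,\sigma,u_i)$ is $\epsilon$-admissible. Hence
$$\min\left\{n,\frac{\Delta^2}{\epsilon^2v_i\,g(y)}\right\}\le\Phi_g(\epsilon)\frac{\sigma^2}{y^2}<N\le n.$$
It follows that $\Delta^2<\epsilon^2v_i\,Ng(y)\le\epsilon^2v_i|V|$. □

For the lower bound we use the following result.

**Theorem 5.4.** *(from [14]) Each of $k\ge2$ players holds a subset of $[N]$. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise disjoint. Deciding which case holds, with sufficiently small constant error, requires $\Omega(N/k)$ bits of blackboard communication.*

For $k\le N+1$, shared randomness saves only $O(\log N)$ bits, by Newman's argument [20].

**Lemma 5.5.** *Let $\epsilon\le1/120$. Every one-pass algorithm that $(1\pm\epsilon)$-approximates the $g$-sum with probability $2/3$ uses $\Omega(\Phi_g(120\epsilon)/\log^2n)$ bits.*

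*Proof.* Let the algorithm use $s$ bits. Taking the median of $O(\log n)$ copies, we make its failure probability $1/(100n)$. Let $(y,\sigma,u)$ attain $\Phi_g(120\epsilon)$, and put
$$\Delta=g(u)-g(u-\sigma),\qquad t_0=\Big(\frac{\Delta}{120\epsilon\,g(u)}\Big)^2\ge1,\qquad N=\Big\lfloor\frac12\min\Big\{n,\frac{t_0\,g(u)}{g(y)}\Big\}\Big\rfloor.$$
Let $k=\lceil\sigma/y\rceil$. Then $\Phi_g(120\epsilon)=O((N+1)/k^2)$, so we may assume $N\ge k$.

Let $t$ be the largest power of two not exceeding $\min\{t_0,n/2\}$. Then $N+t\le n$. Also $Ng(y)\le2t\,g(u)$. Indeed, if $t_0\le n/2$ then $Ng(y)\le t_0g(u)/2$ and $t>t_0/2$, and otherwise $Ng(y)\le n\,g(u)/2$ and $t>n/4$. Therefore
$$40\epsilon\big(t\,g(u)+Ng(y)\big)\le120\epsilon\,t\,g(u)\le\sqrt t\,\Delta.$$
This is (3) for $a=u$, $a'=u-\sigma$ and $R=Ng(y)$.

We solve the problem of Theorem 5.4 for $k+1$ sets $A_1,\dots,A_{k+1}\subseteq[N]$. Write $\sigma=y_1+\dots+y_k$ with integers $1\le y_p\le y$. Call $N+1,\dots,N+t-1$ decoys, and fix a set $Q$ of $\lfloor t/2\rfloor$ of them. The players share a uniform permutation $\pi$ of $[n]$.

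Player $p\le k$ adds $y_p$ to each coordinate of $\pi(A_p\cup Q)$, in increasing order, and passes on the state. The last player tests each $i\in A_{k+1}$ on a separate copy of the state. With $T$ consisting of $i$ and the decoys, this player adds $u-\sigma$ to each coordinate of $\pi(T)$ in increasing order. The player then applies Lemma 4.1 to $\pi(T)$ and reads the label of $\pi(i)$.

There are two cases in which we need the test to be correct.

- If $i$ is the common element, it receives the same updates as the decoys in $Q$ and ends with frequency $u$.
- If the sets are pairwise disjoint, $i$ receives the same updates as the other decoys and ends with frequency $u-\sigma$.

In both cases every other coordinate of $[N]$ has frequency at most $y$, so these coordinates contribute at most $R$. Moreover, at least $t/2$ coordinates of $T$ receive the same updates as $i$. Composing $\pi$ with a permutation of them changes neither the stream nor $\pi(T)$. By Corollary 4.2, the label is correct with probability at least $0.9$.

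Repeat the protocol $O(\log n)$ times independently and take a majority for each $i$. Declare an intersection if some $i$ is labeled $u$. The error is an arbitrarily small constant, and the communication is $O(ks\log^2n)$. Theorem 5.4 gives $s=\Omega(N/(k^2\log^2n))$. □

**Theorem 5.6.** *Let $g$ be even, with $g(0)=0$, and positive and non-decreasing on $\{1,\dots,M\}$. For $\epsilon\le1/120$, the one-pass space complexity of $(1\pm\epsilon)$-approximating the $g$-sum is*
$$\Omega\big(\Phi_g(120\epsilon)/\log^2n\big)\qquad\text{and}\qquad O\big(\Phi_g(\epsilon/20)\log^4n\,\log(nM)\big).$$
*The upper bound includes all random bits, needs only 4-wise independence, and uses a sketch that depends on $g$ and $\epsilon$ only through the width $B$.*

*Proof.* The lower bound is Lemma 5.5. For the upper bound, run Algorithm 3.1 at accuracy $\epsilon/20$ with the oracle of Lemma 5.3. Each call keeps $O(\Phi_g(\epsilon/20)\log^2n)$ counters of $O(\log(nM))$ bits, together with $O(\log^2n)$ random bits. □

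The formula is easy to evaluate.

**Corollary 5.7.**

1. *If in addition $g(x)/x^k$ is non-increasing for some $k\ge2$, then $\Phi_g(\epsilon)\le k^2\epsilon^{-2}n^{1-2/k}$. For $k=2$ the complexity is $\tilde\Theta(\min\{n,\epsilon^{-2}\})$.*

2. *Let $c\ge2$ be a fixed integer, $g(x)=\lfloor|x|^{1/c}\rfloor^c$ and $M\ge\epsilon^{-c}$. Then the complexity is $\tilde\Theta(\min\{n,\epsilon^{-c}\})$.*

*Proof.* Consider an $\epsilon$-admissible triple. Put $\Delta=g(u)-g(u-\sigma)$, $\rho=\Delta/g(u)\ge\epsilon$ and $X=(\rho/\epsilon)^2g(u)/g(y)$. The value of the triple in (1) is $(y/\sigma)^2\min\{n,X\}$.

For the first part, $g(u-\sigma)\ge(1-\sigma/u)^kg(u)$ gives $\rho\le k\sigma/u$. Also $g(u)/g(y)\le(u/y)^k$. Hence
$$\min\{n,X\}\le n^{1-2/k}X^{2/k}\le n^{1-2/k}(\rho/\epsilon)^2(u/y)^2\le n^{1-2/k}\,\frac{k^2\sigma^2}{\epsilon^2y^2}.$$

For the second part, let $b=\lfloor1/\epsilon\rfloor$. The triple $(1,1,b^c)$ has $\Delta\ge b^{c-1}$, so it is admissible and has $X\ge b^c$. For the upper bound, note that $g(x)=\Theta(x)$ and $\Delta\le\sigma+O(u^{1-1/c})$. If $\sigma\ge u^{1-1/c}$, the value of the triple is $O(y/(\epsilon^2u))=O(\epsilon^{-2})$. Otherwise $\Delta=O(u^{1-1/c})$, so admissibility forces $u=O(\epsilon^{-c})$. The value is then $O(u^{1-2/c}\epsilon^{-2})=O(\epsilon^{-c})$. □

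For $g(x)=|x|^k$, the first part replaces the factor $\epsilon^{-2-4/k}$ of [6] by the known optimum $\epsilon^{-2}$ of [12]. It gives the same bound for every monotone function of at most this growth rate, using the same sketch.

Finally, we verify that the covers used in [6] cannot give these bounds.

**Fact 5.8.** *Let $g(x)=x^2$, $\epsilon\le1/4$, $n\ge\epsilon^{-4}$ and $M\ge1/\epsilon$. Computing an $(\epsilon^2,\epsilon)$-cover in one pass requires $\Omega(\epsilon^{-4})$ bits.*

*Proof.* Let $u=\lfloor1/(4\epsilon)\rfloor$ and $N=\lfloor u^2/(2\epsilon^2)\rfloor$. Alice inserts a vector $x\in\{0,1\}^N$, and Bob adds $u$ to coordinate $i$. Then $v_i\ge u^2\ge\epsilon^2(N+(u+1)^2)\ge\epsilon^2|V|$, so the cover lists $i$. Since $(1+\epsilon)u^2<(1-\epsilon)(u+1)^2$, the listed value reveals $x_i$. The one-way index problem requires $\Omega(N)$ bits [17]. □

# References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

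[2] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.

[3] V. Braverman, S. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. *RANDOM*, 2015.

[4] V. Braverman, S. Chestnut, D. Woodruff, L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. *PODS*, 2016.

[5] V. Braverman, J. Katzman, C. Seidell, G. Vorsanger. An optimal algorithm for large frequency moments using $O(n^{1-2/k})$ bits. *RANDOM*, 2014.

[6] V. Braverman, R. Ostrovsky. Recursive sketching for frequency moments. arXiv, 2010.

[7] V. Braverman, R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.

[8] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

[9] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

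[10] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[11] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*, 2008.

[12] S. Ganguly. Taylor polynomial estimator for estimating frequency moments. *ICALP*, 2015.

[13] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[14] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

[15] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

[16] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[17] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[18] Y. Li, H. Nguyen, D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

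[19] Y. Li, D. Woodruff. A tight lower bound for high frequency moment estimation with small error. *RANDOM*, 2013.

[20] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

[21] D. Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

[22] D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

[23] D. Woodruff, Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.
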